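# A Short Analysis of Switching for Online Interval Scheduling with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider irrevocable online interval scheduling with binary predictions, where the goal is to accept disjoint intervals of maximum total length. Antoniadis, Shahheidar, Shahkarami, and Soltani introduced the SemiTrust-and-Switch framework for this problem. Their main theorem states that the framework is $(1+k/\tau)$-consistent and satisfies $|\mathrm{Opt}|\le\max(\theta,\Delta+1)\cdot|\mathrm{Alg}|+\tau$.

We give a short, self-contained proof with the same constants. It cuts the optimal solution at the last of its intervals that the algorithm turned down while idle, and it uses only the prediction test made at that moment. This replaces the conflict graph of the original proof, including an intermediate claim about that graph which fails in general.

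One test also suffices to analyze their Trust-and-Switch framework. There, our argument extends a bound previously proved for two interval lengths to all instances.

## 1 Introduction

In online interval scheduling, requests for a single machine arrive over time, each with a fixed start and end. A request must be granted or refused at once, granted requests may not overlap, and the profit is the total time for which the machine is used. The problem models reservation and resource allocation tasks [5]. No online algorithm has a constant competitive ratio [6], which makes it natural to supply the algorithm with predictions.

Antoniadis et al. [1] proposed to follow the predictions until the input proves them wrong, and then to hand the machine to a classic online algorithm. Their algorithms are simple. Their robustness proofs are less so: one distinguishes the ways in which a switch can be triggered, and the other decomposes a conflict graph. In this paper, we show that neither device is needed.

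### 1.1 Our Results and Techniques

Let $k$ be the largest interval length, $\Delta$ the ratio of the largest to the smallest length, and $\theta$ the competitive ratio of the classic algorithm.

**The Trust-and-Switch Framework.** Theorem 1 of [1] states that $|\mathrm{Opt}|\le\theta|\mathrm{Alg}|+2k$. Its proof starts from the first failed test of the prediction and treats three cases. We start from the last successful test, which removes the cases. The same argument gives $|\mathrm{Opt}|\le\max(\theta,2)|\mathrm{Alg}|+k$ on all instances. In [1, Lemma 2], this bound has a separate proof and requires two-value instances.

**The SemiTrust-and-Switch Framework.** This framework also accepts unpredicted intervals longer than a threshold $\tau$. The main theorem of [1], their Theorem 2, gives $(1+k/\tau)$-consistency and
$$|\mathrm{Opt}|\le\max(\theta,\Delta+1)\cdot|\mathrm{Alg}|+\tau .$$
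Optimal intervals that arrive while the machine is busy are easy to pay for. The difficulty lies in those rejected while it is free, since there may be many of them and only one $\tau$ is available. We spend $\tau$ on the last one. The test passed at its arrival lets us replace the entire earlier part of the optimum by predicted intervals, and none of those was rejected by a free machine.

The description in [1] leaves some freedom in the exact moment of the switch. We follow its instruction to switch "as soon as possible". Section 4.1 shows that the theorem would be false under two other readings.

### 1.2 Related Work

**Online Interval Scheduling.** The model is due to Lipton and Tomkins [6], who proved an $\Omega(\log\Delta)$ lower bound and an $O((\log\Delta)^{1+\epsilon})$ upper bound for randomized algorithms. Kolen et al. [5] survey the area.

**Learning-augmented Algorithms.** We use the notions of consistency and robustness developed by Lykouris and Vassilvitskii [7] and by Purohit, Svitkina, and Kumar [8].

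**Online Interval Scheduling with Predictions.** Boyar et al. [2] maximize the number of accepted intervals given a predicted input. Karavasilis [4] studies binary predictions with arbitrary arrival order, and Han [3] determines the best consistency compatible with bounded robustness in the revocable version of that model. These works do not address the two theorems above, and the only earlier proofs we know are those in [1].

We reuse two ideas from [1] and prove both again. One is the exchange argument of Lemma 1. The other is the standard greedy charging of a blocked interval to the interval that blocks it, which also yields consistency. Our contribution is the robustness analysis.

The robustness proof of [1, Theorem 2] asserts that the algorithm earns at least as much as the optimum in every component of their conflict graph except the last. This can fail. Take $\tau=2$, an unpredicted interval $[0,3)$, and predicted intervals $[1,5)$ and $[6,7)$. The prediction is optimal and no switch occurs, yet in the first component the algorithm earns $3$ and the optimum earns $4$. The reason is that the tests certify the value of the prediction, which may exceed that of the algorithm. Our proof therefore charges the predicted intervals themselves.

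## 2 Preliminaries

An instance is a sequence of intervals $I_j=[r_j,d_j)$, $j=1,\dots,n$, with lengths $l_j=d_j-r_j>0$ and $r_1\le\dots\le r_n$. Each is irrevocably accepted or rejected on arrival. Let $k=\max_j l_j$ and $\Delta=k/\min_j l_j$.

A set $S$ of intervals is *feasible* if its members are pairwise disjoint. We write $|S|$ for its total length, and $S_{<j}$, $S_{\le j}$, $S_{>j}$ for its members with index in the indicated range. The algorithm's solution is $\mathrm{Alg}$, and $\mathrm{Opt}$ is a feasible set of maximum total length. The machine is *free* at the arrival of $I_j$ if all previously accepted intervals end by $r_j$, and *busy* otherwise.

**Prediction Setup.** Each $I_j$ arrives with a bit $\hat o_j$. Let $P=\{I_j:\hat o_j=1\}$ be the set of *predicted* intervals, which need not be feasible. The prediction is *accurate* if $P$ is an optimal solution.

**Performance Metrics.** For $\theta\ge1$, an algorithm is *$\theta$-competitive* if $|\mathrm{Opt}|\le\theta|\mathrm{Alg}|$ on every instance. It is *$\alpha$-consistent* if $|\mathrm{Opt}|\le\alpha|\mathrm{Alg}|$ whenever the prediction is accurate. A *robustness* bound is one that holds for every prediction.

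## 3 Warm-up: Trust-and-Switch Framework

Both frameworks of [1] check the prediction in the same way. When $I_j$ arrives, they compute the *evaluation point*
$$t_j=\max\bigl(\{r_j\}\cup\{d_i: I_i\in P_{\le j}\}\bigr).$$
*Test $j$ passes* if $P_{\le j}$ is feasible and
$$|F|\le|P_{\le j}|\quad\text{for every feasible }F\subseteq\{I_1,\dots,I_j\}\text{ whose members end by }t_j. \tag{1}$$

**Framework Trust-and-Switch.** Let $I_m$ be the first interval that finds the machine free and for which some test $j\le m$ has failed. Set $m=n+1$ if there is none.

- In the *trust phase* $I_1,\dots,I_{m-1}$, an interval is accepted exactly when it finds the machine free and is predicted.
- In the *independent phase* $I_m,\dots,I_n$, a given $\theta$-competitive algorithm makes all decisions.

By the choice of $m$, if a trust-phase interval $I_j$ finds the machine free, then tests $1,\dots,j$ have all passed.

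Let $A$ and $B$ be the sets accepted in the two phases, and let $O$ be the set of trust-phase intervals in $\mathrm{Opt}$. The rest of $\mathrm{Opt}$ is a feasible solution for the input of the classic algorithm. Hence
$$|\mathrm{Opt}|\le|O|+\theta|B|,\qquad|\mathrm{Alg}|=|A|+|B|, \tag{2}$$
and for robustness it suffices to compare $O$ with $A$.

**Lemma 1.** *If the prediction is accurate, every test passes.*

*Proof.* Since $P$ is feasible, so is $P_{\le j}$, and every member of $P_{>j}$ starts at or after $t_j$. Thus $F\cup P_{>j}$ is feasible for each $F$ in (1). Optimality of $P$ gives $|F|+|P_{>j}|\le|P|$, that is, $|F|\le|P_{\le j}|$. ∎

**Theorem 1.** *Trust-and-Switch is $1$-consistent, and for every prediction it satisfies both*
$$|\mathrm{Opt}|\le\theta\,|\mathrm{Alg}|+2k\qquad\text{and}\qquad|\mathrm{Opt}|\le\max(\theta,2)\,|\mathrm{Alg}|+k.$$

*Proof.* If the prediction is accurate, Lemma 1 gives $\mathrm{Alg}=P$.

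For robustness, we may assume that the trust phase is nonempty. Let $p$ be the largest index such that tests $1,\dots,p$ pass. Every trust-phase interval after $I_p$ finds the machine busy. Therefore $A=P_{\le p}$, and all members of $O$ start by time $t_p$. We add up their lengths.

- Those ending after $t_p$ contain $t_p$. There is at most one, and it contributes at most $k$.
- Those ending by $t_p$ with index at most $p$ contribute at most $|A|$, by test $p$.
- The others lie in $[r_p,t_p)$, which is empty or contained in one interval of $A$. They contribute at most $\min(k,|A|)$.

So $|O|\le k+|A|+\min(k,|A|)$, and (2) gives both bounds. ∎

## 4 SemiTrust-and-Switch Framework

We now prove the main theorem. The argument does not use Theorem 1.

**Framework SemiTrust-and-Switch.** Fix $\tau>0$. The tests and the two phases are defined as before. A trust-phase interval is now accepted exactly when it finds the machine free and is either predicted or longer than $\tau$. Lemma 1 and (2) do not depend on the acceptance rule, so they remain valid.

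Call a trust-phase interval *declined* if it is rejected although the machine is free. Every other trust-phase interval has an *owner* in $A$: itself if it is accepted, and otherwise the interval running when it arrives. An interval owned by $I_a$ starts in $[r_a,d_a)$, so it lies in $[r_a,d_a+k)$. Consequently,
$$|F|\le l_a+k\le(\Delta+1)\,l_a\quad\text{for every feasible set }F\text{ of intervals owned by }I_a. \tag{3}$$

**Theorem 2.** *SemiTrust-and-Switch is $(1+k/\tau)$-consistent, and for every prediction it satisfies*
$$|\mathrm{Opt}|\le\max(\theta,\Delta+1)\cdot|\mathrm{Alg}|+\tau.$$

*Proof.* **Consistency.** Let $P$ be optimal. By Lemma 1 there is no switch, so every predicted interval has an owner. If $I_a\in A$ is predicted, it owns no other member of the feasible set $P$. If it is not predicted, then $l_a>\tau$, and by (3) the members of $P$ that it owns have total length at most $l_a+k\le(1+k/\tau)\,l_a$. Summing over $A$ gives $|P|\le(1+k/\tau)|A|$.

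**Robustness.** By (2), it suffices to prove $|O|\le(\Delta+1)|A|+\tau$. If no member of $O$ is declined, this follows by summing (3) over $A$.

Otherwise, let $I_x$ be the last declined member of $O$. Then $I_x$ is unpredicted, $l_x\le\tau$, and test $x$ passed. The members of $O_{<x}$ are disjoint from $I_x$, so they end by $r_x\le t_x$. Test $x$ therefore shows that $P_{<x}$ is feasible and that $|O_{<x}|\le|P_{<x}|$.

No member of $P_{<x}$ is declined, so all have owners in $A_{<x}$. No member of $O_{>x}$ is declined either, and their owners lie in $A_{>x}$ because the machine was free when $I_x$ was rejected. Summing (3) on each side of $x$, we obtain
$$|O|\;\le\;|P_{<x}|+\tau+|O_{>x}|\;\le\;(\Delta+1)|A_{<x}|+\tau+(\Delta+1)|A_{>x}|\;=\;(\Delta+1)|A|+\tau.\qquad∎$$

### 4.1 The Switching Time

The proofs are complete. This subsection only compares our conventions with the wording of [1].

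**Switching as soon as possible.** Suppose test $j$ is the first to fail. For Trust-and-Switch, [1] spells out "as soon as possible" as time $r_j$ if $I_j$ is predicted and overlaps no earlier predicted interval, and as time $t_j$ if $I_j$ is unpredicted. Both are the first moment from $r_j$ on at which the machine is free, which is our rule.

For SemiTrust-and-Switch, [1] refers back to the same strategy. Here $t_j$ may be the deadline of a predicted interval that was never accepted, and waiting for it would make the theorem false. Take $\tau=11$ and the following instance, which has $k=22$ and $\Delta=2.2$.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $I_j$ | [0,10) | [8,20) | [9,19) | [10,20) | [19,41) | [20,30) | [30,40) | [40,50) |
| $\hat o_j$ | 0 | 0 | 1 | 0 | 1 | 0 | 0 | 0 |
| $t_j$ | 0 | 8 | 19 | 19 | 41 | 41 | 41 | |
| largest left side of (1) | 0 | 0 | 10 | 10 | 32 | 32 | 40 | |
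| right side of (1) | 0 | 0 | 10 | 10 | 32 | 32 | 32 | |

Test 7 is the first to fail. An algorithm that postpones the switch until $t_7=41$ accepts only $I_2$ and earns $12$, while $|\mathrm{Opt}|=50$. The greedy algorithm has $\theta\le\Delta+1$ by (3), so with it the claimed bound would be $3.2\cdot12+11=49.4<50$.

**Intervals released at the switching time.** We give these to the classic algorithm. The definition in [1] uses a strict inequality, while the proof of its Theorem 1 gives that algorithm the intervals released "at or after" the switch. Theorem 2 needs the inclusive version. With $\tau=2$ and unpredicted intervals $[0,1)$ and $[1,4)$, the switch occurs at time $1$. Discarding the second interval would give $|\mathrm{Alg}|=0$ and $|\mathrm{Opt}|=4>\tau$.

The bound $\theta|\mathrm{Alg}|+2k$ of Theorem 1 holds under the strict version as well. If the switch occurs at $t_p$, the proof is unchanged. If it occurs at $r_{p+1}>t_p$, the third group in the proof is empty. The discarded intervals take its place and contribute at most $k$, since they all contain $r_{p+1}$.

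**Equal release times.** We reveal tied intervals one at a time. Suppose instead that test $j$ sees all intervals released by $r_j$. It then equals our test at the last index with that release time, so Lemma 1 still applies.

Passing this larger test also implies passing our test $j$. This is immediate unless a predicted interval $I_i$ has $i>j$ and $r_i=r_j$. In that case feasibility makes $I_i$ unique and forces $t_j=r_j$, and applying the larger test to $F\cup\{I_i\}$ gives (1). Our robustness proofs draw conclusions only from passed tests, so both theorems hold under either convention.

## 5 Randomized Setting

The classic algorithm may be randomized, with $\theta$ its competitive ratio in expectation. On a fixed instance and prediction, the index $m$ and the sets $A$ and $O$ do not depend on its random choices. Thus (2) holds with $\mathbb E[|B|]$ and $\mathbb E[|\mathrm{Alg}|]$ in place of $|B|$ and $|\mathrm{Alg}|$, and the comparisons of $O$ with $A$ are unaffected. This proves the following.

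**Proposition 1.** *If the independent phase uses a randomized $\theta$-competitive algorithm, Theorems 1 and 2 hold with $\mathbb E[|\mathrm{Alg}|]$ in place of $|\mathrm{Alg}|$.*

## 6 Conclusion

The robustness of each switching framework of Antoniadis et al. follows from one successful test. For Trust-and-Switch, it is the last test before the first failure. For SemiTrust-and-Switch, it is the test at the last declined optimal interval. Neither proof uses the reason for the switch, so the robustness bounds also hold for variants that give up on the prediction earlier.

## References

[1] A. Antoniadis, A. Shahheidar, G. Shahkarami, and A. Soltani. A switching framework for online interval scheduling with predictions. *Proceedings of AAAI*, 40(43):36129–36136, 2026. All numbering and comments refer to the version arXiv:2511.16194.

[2] J. Boyar, L. M. Favrholdt, S. Kamali, and K. S. Larsen. Online interval scheduling with predictions. *Journal of Computer and System Sciences*, 160:103795, 2026.

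[3] Z. Han. Online interval selection with binary predictions: Optimal consistency and a continuous robustness tradeoff. arXiv:2610.37361, 2026.

[4] C. Karavasilis. Interval selection with binary predictions. *Proceedings of IJCAI*, 8527–8535, 2025.

[5] A. W. J. Kolen, J. K. Lenstra, C. H. Papadimitriou, and F. C. R. Spieksma. Interval scheduling: A survey. *Naval Research Logistics*, 54(5), 2007.

[6] R. J. Lipton and A. Tomkins. Online interval scheduling. *Proceedings of SODA*, 1994.

[7] T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. *Journal of the ACM*, 68(4), 2021.

[8] M. Purohit, Z. Svitkina, and R. Kumar. Improving online algorithms via ML predictions. *Proceedings of NeurIPS*, 2018.
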